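# State Evolution for Embedding Estimation from Sparse and Zipf-Distributed Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding vectors are commonly learned from a table of co-occurrence counts. Ahmadi Azar, Emami, Fletcher and Rangan proposed an approximate message passing (AMP) algorithm for this task. They derived its state evolution for bounded token frequencies, after replacing the count noise by Gaussian noise. We prove a state evolution for the Poisson counts themselves, standardized with frequencies estimated from the same data. It contains correction terms that the Gaussian model misses, and it holds under a Lindeberg-type condition that allows very sparse tables and unbounded frequencies. For vocabularies of order $m$ with Zipf exponent $\alpha$, it is valid exactly when the sample size grows faster than $m$ (if $\alpha<1$), $m\log^2m$ (if $\alpha=1$) or $m^{2\alpha-1}$ (if $\alpha>1$). The proof needs no bound on the operator norm of the noise. It also shows that, for matrices with i.i.d. entries, Lipschitz AMP is universal for pseudo-Lipschitz test functions if and only if all moments of order below four are finite.

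## 1 Introduction

An embedding assigns a short vector to each token, so that inner products describe how often two tokens occur together. How accurately can these vectors be learned from a sample of a given size? Ahmadi Azar et al. [1] posed this question in a Poisson model and introduced the *biased low-rank AMP* algorithm. Their main theorem predicts its accuracy through a deterministic recursion, the *state evolution* (SE).

That theorem assumes that the standardized table is a low-rank matrix plus independent Gaussian noise, and that all frequencies and embeddings are bounded. Count data depart from this in three ways. The table is standardized by its own margins, so its entries are dependent. Most cells are empty, so the noise can have unbounded operator norm. Finally, under Zipf's law a vanishing fraction of the tokens can carry nearly all of the signal.

This paper handles all three together.

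- *State evolution for the counts:* Theorem 1 treats Poisson data and estimated biases, with no distributional limit assumed for the frequencies or embeddings. Estimating the biases changes the SE at leading order, even though the estimates are consistent.
- *The exact sample size:* Theorem 2 is a converse, and Corollary 3 gives the threshold for every Zipf exponent. For $\alpha<1$, the number of samples per token may diverge arbitrarily slowly. The setting of [1] has order $m$ samples per token.
- *Universality without a norm bound:* Theorem 4 proves SE for matrices with independent entries whose norm may diverge, and identifies the exact moment condition in the i.i.d. case.

**Prior work:** SE for Gaussian matrices was proved by Bayati and Montanari [2], and the algorithm of [1] builds on the low-rank AMP of Lesieur, Krzakala and Zdeborová [3]. Universality for sub-Gaussian entries was established in [4, 5, 6].

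The closest results are those of Wang, Zhong and Fan [7] and Dwivedi and Kim [8]. The first allows sparse entries and variance profiles, and discusses rescaled count data. It assumes independent entries, side information with moments of all orders, and a bounded operator norm. For sparse graphs, the norm bound requires a mean degree of at least order $\log m$. The second assumes uniformly integrable fourth powers, which also keep the norm bounded. Neither covers Theorem 1 or Theorem 4. Conversely, we do not treat the variance profiles of [7] or joint laws across iterations. For block models with slowly diverging degree, universality is known for a different quantity, the mutual information [9].

Several ingredients of our proof are borrowed. Polynomial approximation and graph counting follow [4, 7], and the self-avoiding cavity iteration is that of Chen and Tang [10]. Leave-one-out analysis of AMP appears in [6, 11], and the removal of high-degree vertices in [12]. Lemma 5 adapts an argument of Benaych-Georges, Bordenave and Knowles [13]. To our knowledge, the new steps are the multiscale stability bound of Lemma 9 and the splitting of frequent tokens in Lemma 11.

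## 2 Problem Formulation

### 2.1 Joint Density Model

We use the model of [1], with one notation for both vocabularies. The tokens form a disjoint union $I=I^u\sqcup I^v$ of two *sides*, of sizes $m$ and $n$. A *pair* consists of one token from each side. Token $i$ has a bias $r_i>0$ and an embedding $u_i\in\mathbb R^d$, written as a row vector. We normalize $\sum_{i\in I^u}r_i=m$. The pair $(i,j)$ has probability proportional to

$$
\lambda_{ij}=\mu_{ij}e^{\theta_{ij}},\qquad \mu_{ij}=r_ir_j,\qquad \theta_{ij}=\frac{u_i\cdot u_j}{\sqrt m}.
$$

Let $p_i$ be $r_i$ divided by the total bias on its side, and let $N$ be the sum of $\mu_{ij}$ over all pairs. Then $\mu_{ij}=Np_ip_j$. Define

$$
a_i=\sqrt{r_i}\,u_i,\qquad w_i=\sqrt{mp_i},\qquad \bar a_i=\sqrt{r_i}\Big(u_i-\sum_{k\in\operatorname{side}(i)}p_ku_k\Big).
$$

Thus $a_i$ is the scaled embedding and $\bar a_i$ is its centered version. On each side, $\sum w_i^2=m$.

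### 2.2 Poisson Measurements

We observe independent counts $Z_{ij}\sim\mathrm{Poisson}(\lambda_{ij})$, one for each pair. Write $Z_i=\sum_jZ_{ij}$, and let $Z_{\rm tot}$ be the number of samples. When $\theta$ is bounded, $\mathbb EZ_{\rm tot}$ is of order $N$.

Tables indexed by pairs are viewed as symmetric $I\times I$ matrices that vanish within each side. An *array* is a matrix with rows indexed by $I$ and a fixed number of columns. Arrays defined on one side are extended by zero.

## 3 AMP-Based Estimation

### 3.1 Bias Vector Estimation

The biases are estimated from the margins, which are also used to standardize the table:

$$
\hat r_i=\frac{m(Z_i\vee1)}{Z_{\rm tot}}\ \ (i\in I^u),\qquad
\hat r_j=\frac{Z_j\vee1}{m}\ \ (j\in I^v),\qquad
\hat Y_{ij}=\frac{Z_{ij}-Z_iZ_j/Z_{\rm tot}}{\sqrt{\hat r_i\hat r_j}}.
$$

The maximum with 1 matters only for tokens that never occur. If $Z_{\rm tot}=0$, set $\hat Y=0$ and $\hat r_i=1$.

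### 3.2 Biased Low-Rank AMP

We number the half-steps of the algorithm by $t$. Put $I_t=I^v$ for even $t$ and $I_t=I^u$ for odd $t$. Let $G_t(x,r,F)\in\mathbb R^d$ be the denoisers. The Jacobian $\partial G_t$ is taken in $x$, with rows indexed by the coordinates of $x$.

**Algorithm 1.** Start from an array $\hat A_0$ on $I_0$, with $\hat A_{-1}=0$ and $\Gamma_0=0$. For $t\ge0$ and $i\in I_{t+1}$, set

$$
\begin{aligned}
P_{t+1}&=m^{-1/2}\hat Y\hat A_t-\hat A_{t-1}\Gamma_t, &
F_{t+1}&=\tfrac1m\hat A_t^\top\hat A_t-\Gamma_t,\\
\hat A_{t+1,i}&=G_{t+1}(P_{t+1,i},\hat r_i,F_{t+1}), &
\Gamma_{t+1}&=\tfrac1m\sum_{i\in I_{t+1}}\partial G_{t+1}(P_{t+1,i},\hat r_i,F_{t+1}).
\end{aligned}
$$

This is the algorithm of [1] with two normalizations adjusted. There, $\hat r_j=nZ_j/Z_{\rm tot}$, which is consistent only if the biases on $I^v$ average to one. Also, one of the two Jacobian sums is divided by $n$, which agrees with ours when $m=n$.

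## 4 Analysis in the Large System Limit

### 4.1 Formal model

Let $n\to\infty$ with $d$ fixed and $m/n$ tending to a positive finite limit. The biases, embeddings, initialization and denoisers are deterministic and may depend on $n$. Positive constants $c,C,L$ do not. We write $|\cdot|$ for the Euclidean norm in fixed dimension and $\|\cdot\|$ for the Frobenius norm. Set

$$
\zeta_i=1+|a_i|+|\hat A_{0,i}|,\qquad \xi_i=\zeta_i+w_i .
$$

**(A1)** $\sum_i\zeta_i^2\le Cm$, and $|\theta_{ij}|\le C$ for all pairs.

**(A2)** $m\mu_{ij}\ge c$ for all pairs.

**(A3)** For every $\delta>0$,
$$
\frac1{m^2}\sum_{\text{pairs}}\zeta_i^2\zeta_j^2\,\mathbf 1\big\{\zeta_i\zeta_j>\delta\sqrt{m\mu_{ij}}\big\}\to0 .
$$

Condition (A3) is of Lindeberg type. When the $\zeta_i$ are bounded, it reduces to

$$
\#\{\text{pairs}:m\mu_{ij}\le K\}=o(m^2)\quad\text{for every fixed }K. \tag{1}
$$

All three conditions hold when $\log r_i$, $u_i$ and $\hat A_{0,i}$ are bounded.

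A *test family* is a collection of deterministic functions $\phi_i$, possibly depending on $n$, such that

$$
|\phi_i(x)-\phi_i(x')|\le L(\xi_i+|x|+|x'|)\,|x-x'| . \tag{2}
$$

Examples are the squared error $|x-a_i|^2$ and the overlap $a_i\cdot x$, restricted to any prescribed set of tokens.

### 4.2 Selecting the bias distribution

In the *Zipf model* with exponent $\alpha\ge0$, the token of rank $k$ on either side has $p_i\propto k^{-\alpha}$. We take $N\ge m$ and $a_i=w_i\tilde u_i$ with bounded vectors $\tilde u_i$. Then $\theta_{ij}=\sqrt{m/N}\,\tilde u_i\cdot\tilde u_j$, which keeps the signal and noise on the same scale. The scaling of [1] is $N\asymp m^2$.

Empirical convergence of the biases with second moments, as assumed in [1], requires $\alpha<1/2$. For $\alpha\ge1$, almost all of $\sum w_i^2$ lies on $o(m)$ tokens, so a limiting empirical law loses the signal altogether. We therefore state the SE at finite $n$.

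### 4.3 Main results

Throughout, $g$ is a standard Gaussian row vector in $\mathbb R^d$.

**Algorithm 2 (state evolution).** Start from $\mathcal A_{0,i}=\hat A_{0,i}$, $\bar\Gamma_0=0$ and $\nu_{-1}=0$. For $t\ge0$, with sums over $i\in I_t$, set

$$
\nu_t=\frac1m\sum w_i\,\mathbb E\mathcal A_{t,i},\qquad
M_t=\frac1m\sum\bar a_i^\top\mathbb E\mathcal A_{t,i},\qquad
S_t=\frac1m\sum\mathbb E\,\mathcal A_{t,i}^\top\mathcal A_{t,i},
$$
$$
Q_{t+1}=S_t-\nu_t^\top\nu_t,\qquad \bar F_{t+1}=S_t-\bar\Gamma_t .
$$

Then, for $i\in I_{t+1}$, set

$$
\begin{aligned}
b_{t+1,i}&=\bar a_iM_t-w_i\nu_{t-1}\bar\Gamma_t, &
\mathcal P_{t+1,i}&=b_{t+1,i}+gQ_{t+1}^{1/2},\\
\mathcal A_{t+1,i}&=G_{t+1}(\mathcal P_{t+1,i},r_i,\bar F_{t+1}), &
\bar\Gamma_{t+1}&=\tfrac1m\sum_{i\in I_{t+1}}\mathbb E\,\partial G_{t+1}(\mathcal P_{t+1,i},r_i,\bar F_{t+1}).
\end{aligned}
$$

The denoisers need to be regular only for $F$ near $\bar F_t$.

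**(A4)** For each $t\ge1$ there are $L,\eta>0$ such that the following hold for $i\in I_t$. First, $|G_t(0,r_i,\bar F_t)|\le L\xi_i$. Second, whenever $F,F'$ are within $\eta$ of $\bar F_t$,

$$
|G_t(x,r,F)-G_t(x',r',F')|\le L|x-x'|+L(\xi_i+|x'|)\Big(\Big|\log\frac r{r'}\Big|+\frac{|r-r'|}{r_i}+|F-F'|\Big).
$$

Third, $G_t(\cdot,r_i,\bar F_t)$ is almost surely differentiable at $\mathcal P_{t,i}$, and

$$
\lim_{\delta\to0}\limsup_n\frac1m\sum_{i\in I_t}\mathbb E\operatorname{osc}_{i,\delta}(\mathcal P_{t,i})=0 .
$$

Here $\operatorname{osc}_{i,\delta}(x)$ is the supremum of $|\partial G_t(x',r,F)-\partial G_t(x,r_i,\bar F_t)|$ over $|x'-x|,|r/r_i-1|,|F-\bar F_t|\le\delta$. At points of non-differentiability, $\partial G_t$ is any measurable choice with entries bounded by $L$.

For bounded biases, (A4) covers every fixed Lipschitz denoiser with a Lipschitz Jacobian. Section 6 checks it for the two denoisers used in [1].

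**Theorem 1.** *Assume (A1)–(A4). For every fixed $t\ge1$ and every test family on $\mathbb R^{2d}$,*

$$
\frac1m\sum_{i\in I_t}\Big[\phi_i(P_{t,i},\hat A_{t,i})-\mathbb E\,\phi_i(\mathcal P_{t,i},\mathcal A_{t,i})\Big]\to0 \tag{3}
$$

*in probability. The quantities $F_t-\bar F_t$, $\Gamma_t-\bar\Gamma_t$ and $\frac1m\sum_i\xi_i^2(\hat r_i/r_i-1)^2$ also tend to zero in probability.*

Algorithm 2 differs from the SE of [1] in three places. The signal is $\bar a_i$ rather than $a_i$, the covariance loses $\nu_t^\top\nu_t$, and there is a drift $-w_i\nu_{t-1}\bar\Gamma_t$. If $m=n$, the embeddings are centered and the $\nu_t$ vanish, it is the finite-$n$ form of the recursion in [1]. In general the corrections are needed. For example, take $m=n$, $d=1$, $r_i=1$, $u_i=0$ and $\hat A_{0,i}=1$. The Gaussian model predicts $P_{1,i}\sim\mathcal N(0,1)$, whereas $Q_1=0$.

**Theorem 2.** *Suppose that $\theta$ is bounded and (1) fails. Then there are an initialization with entries in $\{0,\pm1\}$ and a bounded Lipschitz function of $P_{1,i}$ for which (3) fails at $t=1$.*

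Hence, under (A1), (A2) and (A4) with bounded $a_i$, condition (1) is necessary and sufficient for the SE to hold from all bounded initializations.

**Corollary 3.** *In the Zipf model, (3) holds for all bounded initializations and all denoisers satisfying (A4) if and only if $N/N_*\to\infty$, where*

$$
N_*=\begin{cases}m,&0\le\alpha<1,\\ m\log^2m,&\alpha=1,\\ m^{2\alpha-1},&\alpha>1.\end{cases}
$$

At $N\asymp m^2$, the admissible exponents are therefore exactly $\alpha<3/2$.

The last result concerns a general table $X$. Let $\xi_i\ge1$ now be any weights with $\sum\xi_i^2\le Cm$. Let $f_{t,i}:\mathbb R^d\to\mathbb R^d$, $i\in I_t$, be $L$-Lipschitz with $|f_{t,i}(0)|\le L\xi_i$. We write $f_t$ for their row-wise action and put $f_{-1}=0$. Starting from $Q_0=0$, define

$$
Q_{t+1}=\frac1m\sum_{i\in I_t}\mathbb E\,(f_{t,i}^\top f_{t,i})(gQ_t^{1/2}),\qquad
Q_t^{1/2}\bar\Gamma_t=\frac1m\sum_{i\in I_t}\mathbb E\,g^\top f_{t,i}(gQ_t^{1/2}). \tag{4}
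$$

Here $\bar\Gamma_t$ is any bounded solution. By Stein's identity, the expected Jacobian sum divided by $m$ is one whenever it is defined. Consider

$$
x^0=0,\qquad x^{t+1}=Xf_t(x^t)-f_{t-1}(x^{t-1})\bar\Gamma_t . \tag{5}
$$

We say that the arrays $x^t$ *obey SE* if, for each fixed $t$ and every test family,

$$
\frac1m\sum_{i\in I_t}\big[\phi_i(x_i^t)-\mathbb E\phi_i(gQ_t^{1/2})\big]\to0\quad\text{in probability}. \tag{6}
$$

**Theorem 4.** *Let $X$ have independent centered entries, and suppose that $\lim_{K\to\infty}\limsup_n\frac1m\sum_i\xi_i^2\mathbf 1\{\xi_i>K\}=0$.*

*(a) The iterates (5) obey SE if, uniformly over pairs,*
$$
m\,\mathbb EX_{ij}^2\to1,\qquad m\,\mathbb E|X_{ij}|^\ell\to0\quad\text{for each }\ell\ge3. \tag{7}
$$

*(b) Suppose that the $\sqrt mX_{ij}$ are copies of a fixed variable $W$ of variance one. Then all recursions (5) obey SE if and only if $\mathbb E|W|^q<\infty$ for every $q<4$.*

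## 5 Proofs

We construct an approximate solution of the AMP recursion that obeys SE, and show that the true iterates stay close to it. The second step usually rests on an operator norm bound. Here we show instead that the iterates put very little mass on the rows that make the norm large.

### 5.1 Preliminaries

We work under two hypotheses, which are verified for counts in Lemma 6.

**(H1)** The table $X$ has independent centered entries with $m\mathbb E|X_{ij}|^\ell\le C_\ell$ for all $\ell\ge2$. The weights satisfy $\xi_i\ge1$ and $\sum\xi_i^2\le Cm$. A deterministic table $\Xi$ satisfies $|\Xi_{ij}|\le C\xi_i\xi_j/m$.

**(H2)** Each $h_j>0$ is a function of row $j$ of $X$ and is $C\xi_i$-Lipschitz in $X_{ij}$. With
$$
\rho_i=\sum_jX_{ij}^2,\qquad s_i=(\rho_i,h_i),\qquad \omega_i=\omega(s_i)=1+\rho_i+h_i+h_i^{-1},
$$
we have $\mathbb E\omega_i^k+m\mathbb E[X_{ij}^2\omega_i^k]\le C_k$ for every $k$.

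Vectors such as $\omega$ act on arrays by scaling the rows.

**Lemma 5.** *Under (H1), there is an event $\Omega$ with $\mathbb P(\Omega)\to1$ on which*
$$
\|(1+\rho)^{-1/2}X(1+\rho)^{-1/2}\|_{\rm op}\le C .
$$

*Proof.* We use two results of [13]. Let $U$ be a symmetric $I\times I$ matrix with independent centered upper entries. Suppose that $|U_{ij}|\le1/2$, $\sum_j\mathbb EU_{ij}^2\le1$ and $\mathbb EU_{ij}^2\le C/|I|$. Its nonbacktracking matrix is $B_{(ij),(kl)}=U_{kl}\mathbf 1\{j=k,\,i\ne l\}$.

- By [13, Theorem 2.5], for large $|I|$ and $\lambda\ge1$, the spectral radius of $B$ is at least $\lambda$ with probability at most $C|I|^{3-c\log\lambda}$.
- By [13, Lemma 4.1], a number $\lambda>1/2$ is an eigenvalue of $B$ exactly when the following matrix is singular:
$$
\operatorname{diag}\Big(1+\sum_k\frac{U_{ik}^2}{\lambda^2-U_{ik}^2}\Big)-\Big(\frac{\lambda U_{ij}}{\lambda^2-U_{ij}^2}\Big)_{ij}.
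$$

Fix a large constant $\lambda_0\ge2$. With probability tending to one, the displayed matrix is nonsingular for all $\lambda\ge\lambda_0$. It tends to the identity as $\lambda\to\infty$, so it is positive definite at $\lambda_0$. Multiply it by $\lambda_0$, and use $\lambda_0^2U_{ij}/(\lambda_0^2-U_{ij}^2)=U_{ij}+U_{ij}^3/(\lambda_0^2-U_{ij}^2)$ and $2|x_ix_j|\le x_i^2+x_j^2$. This gives

$$
x^\top Ux\le\sum_ix_i^2\Big(\lambda_0+\sum_j\frac{U_{ij}^2}{\lambda_0-|U_{ij}|}\Big).
$$

The same bound holds for $-U$.

Now put $X^>_{ij}=X_{ij}\mathbf 1\{|X_{ij}|>1\}$ and write $X=C_0U+X^>-\mathbb EX^>$. For a large constant $C_0$, this $U$ meets the conditions above, and $\sum_jU_{ij}^2\le C(1+\rho_i)$. Also $|x^\top X^>x|\le\sum_i\rho_ix_i^2$ and $|\mathbb EX^>_{ij}|\le C/m$. Hence $|x^\top Xx|\le C\sum_i(1+\rho_i)x_i^2$. ∎

Call a random array $x$ *tame* if $\|\omega^kx\|=O_{\mathbb P}(\sqrt m)$ for every $k$. Call it *regular* if $\mathbb E|x_i|^4\le C\xi_i^4$ for all $i$. Regular arrays are tame, by (H2) and Cauchy–Schwarz.

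Write $x\approx y$ if $\|\omega^{-k}(x-y)\|=o_{\mathbb P}(\sqrt m)$ for some $k\ge0$. The inequality $\|\omega^lv\|^2\le\|\omega^{-k}v\|\,\|\omega^{2l+k}v\|$ and Lemma 5 give

$$
x,y\text{ tame},\ x\approx y\quad\Longrightarrow\quad\|x-y\|=o_{\mathbb P}(\sqrt m)\ \text{ and }\ Xx\approx Xy. \tag{8}
$$

In this case, (2) shows that test averages of $x$ and $y$ differ by $o_{\mathbb P}(1)$.

### 5.2 Consistency of the Bias Estimates

In this subsection we assume (A1)–(A3) and set

$$
X_{ij}=\frac{Z_{ij}-\lambda_{ij}}{\sqrt{m\mu_{ij}}},\quad
\Xi_{ij}=\frac{\lambda_{ij}-\mu_{ij}}{\sqrt{m\mu_{ij}}},\quad
\Lambda_i=Np_i,\quad h_i=\frac{Z_i\vee1}{\Lambda_i},\quad \tau=\frac{Z_{\rm tot}}N .
$$

Then $\hat r_i/r_i$ equals $h_i/\tau$ on $I^u$ and $h_i$ on $I^v$. By (A2), $\Lambda_i=\sum_j\mu_{ij}\ge c$.

**Lemma 6.** *These quantities satisfy (H1) and (H2).*

*Proof.* A Poisson variable $Z$ of mean $\lambda$ has $\mathbb E|Z-\lambda|^\ell\le C_\ell(\lambda+\lambda^{\ell/2})$ for $\ell\ge2$. Therefore

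$$
m\mathbb EX_{ij}^2=e^{\theta_{ij}},\qquad
m\mathbb E|X_{ij}|^\ell\le C_\ell\big[(m\mu_{ij})^{1-\ell/2}+m^{1-\ell/2}\big]. \tag{9}
$$

Since $\sqrt{\mu_{ij}/m}\,\theta_{ij}=a_i\cdot a_j/m$, we also have $|\Xi_{ij}|\le C\xi_i\xi_j/m$. This proves (H1).

The formula $Z_j=\sum_i(\lambda_{ij}+\sqrt{m\mu_{ij}}X_{ij})$ defines $h_j$ for every real table $X$. Its Lipschitz constant in $X_{ij}$ is $w_i/\sqrt{\Lambda_j}\le C\xi_i$.

Expanding $\rho_i^k$ and using (9) bounds the moments of $\rho_i$. The count $Z_i$ is Poisson with mean comparable to $\Lambda_i\ge c$, which bounds the moments of $h_i$. Those of $1/h_i$ are bounded because $\mathbb E[1/((Z+1)\cdots(Z+k))]\le\lambda^{-k}$.

It remains to bound $m\mathbb E[X_{ij}^2\omega_i^k]$. If $\lambda_{ij}>1$, then $\mathbb E(mX_{ij}^2)^2\le C$ and Cauchy–Schwarz applies. If $\lambda_{ij}\le1$, use $(Z-\lambda)^2\le Z^2+\lambda^2$ and the identity

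$$
\mathbb E[Z^2\Phi(Z)]=\lambda\,\mathbb E\Phi(Z+1)+\lambda^2\,\mathbb E\Phi(Z+2).
$$

By (A2), adding one or two samples to a cell multiplies $\omega_i$ by at most a constant. Hence $\mathbb E[(Z_{ij}-\lambda_{ij})^2\omega_i^k]\le C_k\lambda_{ij}$, as required. ∎

**Lemma 7.** *There is a deterministic set $E\subset I$ such that*

$$
\sum_{i\in E}\xi_i^2=o(m),\qquad \varepsilon:=\max_{\text{pairs outside }E}\frac{\xi_i\xi_j}{\sqrt{m\mu_{ij}}}\to0 . \tag{10}
$$

*Moreover, $N/m\to\infty$ and $\tau\to1$ in probability. For every regular $x$ and every $k\ge0$,*

$$
\sum_{\text{pairs}}\Big(\Xi_{ij}-\frac{a_i\cdot a_j}m\Big)^2\to0,\qquad \mathbb E\|\omega^k(h-1)x\|^2=o(m). \tag{11}
$$

*Proof.* Fix a small $\eta>0$. On each side, let $\kappa$ be the largest number for which the tokens with $\zeta_i/\sqrt{r_i}\ge\kappa$ have $\sum\zeta_i^2\ge\eta m$. Call these two numbers $\kappa_u$ and $\kappa_v$. If $\kappa_u\kappa_v>\delta\sqrt m$, the expression in (A3) is at least $\eta^2$. Thus $\kappa_u\kappa_v=o(\sqrt m)$, and this remains true if $\eta\to0$ slowly enough. The set $E_0=\{i:\zeta_i/\sqrt{r_i}>\kappa\}$ then has $\sum_{E_0}\zeta_i^2=o(m)$.

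The ratio $w_i/\sqrt{r_i}$ is constant on each side. At least half of the tokens there have $w_i\le C$, and one of these lies outside $E_0$. So this ratio is at most $C\kappa$. It follows that $E=\{i\in E_0:\zeta_i>w_i\}$ satisfies (10).

Next, $|\Xi_{ij}-a_i\cdot a_j/m|\le C|\theta_{ij}|\xi_i\xi_j/m$, and $|\theta_{ij}|\le\varepsilon$ for pairs outside $E$. This gives the first part of (11).

By Cauchy–Schwarz, $|\mathbb EZ_i-\Lambda_i|\le C\sum_j\xi_i\xi_j\sqrt{\mu_{ij}/m}\le C\xi_i\sqrt{\Lambda_i}$. Hence

$$
\mathbb E(Z_i-\Lambda_i)^2\le C\xi_i^2\Lambda_i . \tag{12}
$$

For $i\notin E$, (10) gives $\Lambda_i\ge\sum_{j\notin E}\mu_{ij}\ge c\xi_i^2/\varepsilon^2$. Therefore $N/m\to\infty$, and $\mathbb E(h_i-1)^2\le C\varepsilon^2$ outside $E$. Also, (12) gives $\mathbb E|\tau-1|\le C\sqrt{m/N}$.

Finally, $|h_i-1|\le\omega_i$. Two applications of Cauchy–Schwarz bound $\mathbb E[\omega_i^{2k}(h_i-1)^2|x_i|^2]$ by $C\xi_i^2(\mathbb E(h_i-1)^2)^{1/4}$. Summing separately over $E$ and its complement completes the proof. ∎

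Define the orthogonal projection

$$
(\Pi x)_i=x_i-\frac{w_i}m\sum_{k\in\operatorname{side}(i)}w_kx_k ,
$$

so that $\Pi a=\bar a$. Let $H=X+\Xi$ and $q=Hw$. Then $q_i=(Z_i-\Lambda_i)/\sqrt{\Lambda_i}$, so $\mathbb E\|q\|^2\le Cm$ by (12).

**Lemma 8.** *If $Z_{\rm tot}>0$, then on all pairs*

$$
m^{-1/2}\hat Y=\sqrt\tau\;h^{-1/2}\Big(\Pi H\Pi-\frac{\sqrt{m/N}}{\tau}\,\frac{(\Pi q)(\Pi q)^\top}{m}\Big)h^{-1/2}. \tag{13}
$$

*Proof.* Work with $m\times n$ blocks. Let $e_u,e_v$ be the unit vectors $(\sqrt{p_i})$ on the two sides, and let

$$
T=\big(Z_{ij}/\sqrt{m\mu_{ij}}\big)=\sqrt{N/m}\,e_ue_v^\top+H .
$$

Since $\hat r_i\hat r_j=\mu_{ij}h_ih_j/\tau$, we have

$$
m^{-1/2}\hat Y=\sqrt\tau\,h^{-1/2}T'h^{-1/2},\qquad T'=T-\frac{Te_ve_u^\top T}{e_u^\top Te_v}.
$$

Now $T'e_v=0$ and $e_u^\top T'=0$, so $T'=\Pi T'\Pi$. Substitute the decomposition of $T$ and the value $e_u^\top Te_v=\tau\sqrt{N/m}$. ∎

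### 5.3 Stability Without an Operator Norm Bound

A *local scheme* is a list of arrays $x^1,x^2,\dots$ of fixed finite length. It depends on a parameter $\psi$ in a fixed finite-dimensional ball. Each $x^t$ is $Xx^l$ or $\Xi x^l$ for some $l<t$, or is given row-wise by

$$
x_i^t=\Phi_{t,i}(x_i^1,\dots,x_i^{t-1};s_i,\psi).
$$

The maps $\Phi_{t,i}$ are deterministic. For all $K\ge2$ and $\omega(s),\omega(s')\le K$, they satisfy $|\Phi_{t,i}(0;s,\psi)|\le K^C\xi_i$ and

$$
|\Phi_{t,i}(x;s,\psi)-\Phi_{t,i}(x';s',\psi')|\le K^C\big[|x-x'|+(\xi_i+|x'|)(|s-s'|+|\psi-\psi'|)\big]. \tag{14}
$$

**Lemma 9.** *Under (H1) and (H2), every array of a local scheme satisfies, for every $k\ge0$,*
$$
\mathbb E\Big[\mathbf 1_\Omega\sup_\psi\|\omega^kx^t\|\Big]\le C_k\sqrt m .
$$
*In particular, it is tame even when $\psi$ is chosen from the data.*

*Proof.* For $K\ge2$, write $\lesssim$ for inequality up to a factor $K^C$, with $C$ independent of $n,K,i,\psi$.

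*Step 1: trimming.* Let $\chi_K(s)=\min\{1,(2-\omega(s)/K)_+\}$. Its Lipschitz constant is $\lesssim1$. Run the scheme, but multiply row $i$ by $\chi_K(s_i)$ after every step. Let $y^{t,K}$ be the output of step $t$ before this multiplication, and let $x^{t,K}=\chi_Ky^{t,K}$.

On $\Omega$, the submatrix of $X$ on $\{\rho\le6K\}$ has norm at most $CK$. Also $\|\Xi\|\le C$. By induction on $t$, the array $\mathbf 1_{\{\omega\le4K\}}y^{t,K}$ has norm $\lesssim\sqrt m$ and is Lipschitz in $\psi$ with constant $\lesssim\sqrt m$. Moreover,

$$
x^{t,2K}-x^{t,K}=\chi_{2K}(y^{t,2K}-y^{t,K})+(\chi_{2K}-\chi_K)y^{t,K}.
$$

A second induction therefore gives, on $\Omega$,

$$
\|x^{t,2K}-x^{t,K}\|\lesssim B_K(\psi):=\sum_l\|\mathbf 1_{\{K<\omega\le4K\}}y^{l,K}\|. \tag{15}
$$

We will show that $B_K/\sqrt m$ decays faster than every power of $K$.

*Step 2: deleting one token.* Fix $K,\psi,i$ and omit $K$ from the notation. Let $X'$ be $X$ with row and column $i$ set to zero, and let $s'_j=(\rho'_j,h'_j)$ be its row statistics. Put $\chi'_j=\chi(s'_j)$ for $j\ne i$, and $\chi'_i=0$. Let $x'^{\,t}$ be the trimmed scheme run with $X',s',\chi'$. Define

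$$
V_j=\xi_j+\sum_t\Big(|x'^{\,t}_j|+|(\Xi x'^{\,t})_j|+\mathbf 1\{\rho'_j\le2K\}\,|(X'x'^{\,t})_j|\Big),
$$
$$
R_i=\xi_i+\xi_i\Big(\sum_jX_{ij}^2V_j^2\Big)^{1/2}+\sum_t\Big|\sum_jX_{ij}x'^{\,t}_j\Big| .
$$

The arrays $x'^{\,t}$ and $V$ are functions of $X'$ alone.

Work on $\Omega_i=\Omega\cap\{\omega_i\le4K\}$. There $\rho'_j\le\rho_j\le\rho'_j+4K$. So both trimmed schemes are supported on $\{\rho\le6K\}$, and $\|V\|\lesssim\sqrt m$ as in Step 1. For $j\ne i$, (H2) gives

$$
|\chi_j-\chi'_j|\lesssim\min\{1,|s_j-s'_j|\}\lesssim\xi_i|X_{ij}| . \tag{16}
$$

We prove by induction on $t$ that

$$
\|x^t-x'^{\,t}\|+|y_i^t|\lesssim R_i\qquad\text{on }\Omega_i. \tag{17}
$$

Suppose first that step $t$ multiplies by $X$, with inputs $x$ and $x'$. Then

$$
\chi Xx-\chi'X'x'=\chi X(x-x')+\chi(X-X')x'+(\chi-\chi')X'x' .
$$

The first term has norm $\lesssim\|x-x'\|$. Since $x'_i=0$, the second is supported on row $i$ and has norm at most $R_i$. The third vanishes on row $i$ and wherever $\rho'_j>2K$, so its norm is $\lesssim R_i$ by (16). Also $|y_i^t|\le R_i+\sqrt{\rho_i}\,\|x-x'\|$.

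A multiplication by $\Xi$ is handled in the same way, without the middle term. On row $i$ we use $|(\Xi x)_i|+|(\Xi x')_i|\lesssim\xi_i$.

For a row-wise step and $j\ne i$, we have

$$
|x_j^t-x'^{\,t}_j|\lesssim\sum_{l<t}|x_j^l-x'^{\,l}_j|+V_j\min\{1,|s_j-s'_j|\}.
$$

If both cutoffs are positive, this follows from (14). If only one is positive, it equals $|\chi_j-\chi'_j|$, and the growth bound on $\Phi_{t,j}$ suffices. On row $i$, we have $|y_i^t|\lesssim\xi_i+\sum_{l<t}|x_i^l-x'^{\,l}_i|$. Together with (16), this proves (17).

*Step 3: averaging over the deleted row.* Row $i$ determines $\omega_i$ and is independent of $X'$. By (H2), for every $k$,

$$
\mathbb P(\omega_i>K)+m\,\mathbb E\big[X_{ij}^2\mathbf 1\{\omega_i>K\}\big]\le C_kK^{-k}. \tag{18}
$$

Condition on an $X'$ for which the bound $\|V\|\lesssim\sqrt m$ of Step 2 holds. Split $|\sum_jX_{ij}x'^{\,t}_j|^2$ into its diagonal and off-diagonal parts. The off-diagonal part has conditional second moment at most $2(\sum_j|x'^{\,t}_j|^2\,\mathbb EX_{ij}^2)^2\lesssim1$. Apply Cauchy–Schwarz to this part, and apply (18) directly to all other terms. This gives

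$$
\mathbb E[R_i^2\mathbf 1\{\omega_i>K\}\mid X']\le C_kK^{C-k/2}\xi_i^2 .
$$

Use (17) and sum over $i$. Since $k$ is arbitrary,

$$
\mathbb E[\mathbf 1_\Omega B_K(\psi)^2]\le C_kK^{-k}m\qquad\text{for all }k\text{ and }\psi .
$$

*Step 4: summing over scales.* For fixed $b$, the parameter ball has a $K^{-b}$-net of size polynomial in $K$. On $\Omega$, replacing $\psi$ by the nearest net point changes $B_K$ by at most $K^{C-b}\sqrt m$. Choosing first $b$ and then the exponent in Step 3 large enough, we obtain

$$
\mathbb E\Big[\mathbf 1_\Omega\sup_\psi B_K\Big]\le C_kK^{-k}\sqrt m\qquad\text{for every }k.
$$

Finally, $x^{t,K}=x^t$ once $K\ge\max_i\omega_i$, and the difference in (15) is supported on $\{\omega\le4K\}$. Hence, on $\Omega$,

$$
\|\omega^kx^t\|\le C_k\sqrt m+\sum_{K=2,4,8,\dots}(4K)^kK^CB_K(\psi).
$$

Taking the supremum and then the expectation proves the lemma. ∎

### 5.4 A Vector-Valued Cavity Recursion

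Let $\tilde X$ be a table on two sides $\tilde I_0,\tilde I_1$ of size $O(m)$, with independent centered entries satisfying (7). As before, $\tilde I_t$ depends on the parity of $t$. Let $\tilde f_{t,i}:\mathbb R^d\to\mathbb R^d$ be polynomials with uniformly bounded degrees and coefficients, and let $\tilde f_{-1}=0$. Define $\tilde Q_t$ as in (4), and put $\tilde\Gamma_t=\frac1m\sum_i\mathbb E\,\partial\tilde f_{t,i}(g\tilde Q_t^{1/2})$.

The suffix $[i]$ means that an expression is evaluated with row and column $i$ of $\tilde X$ set to zero. Following [10], let

$$
y^0=0,\qquad y_i^{t+1}=\sum_j\tilde X_{ij}\,\tilde f_{t,j}(y_j^t[i]).
$$

**Lemma 10.** *For each fixed $t$, the following hold uniformly in the indices.*

*(a) For distinct $i,j\in\tilde I_t$, each mixed moment of $(y_i^t,y_j^t)$ differs by $o(1)$ from that of two independent $\mathcal N(0,\tilde Q_t)$ vectors.*

*(b) Each row of $y^{t+1}-\tilde X\tilde f_t(y^t)+\tilde f_{t-1}(y^{t-1})\tilde\Gamma_t$ tends to zero in $L^2$.*

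*Proof.* Identify a monomial in the entries of $\tilde X$ with a multigraph. Say that a polynomial is *rooted at $i$* if its degree and coefficients are bounded and each nonconstant monomial is a connected graph containing $i$.

Fixed sums and products preserve this property, as do deletions. If each $\pi_j$ is rooted at $j$, then $\sum_j\tilde X_{ij}\pi_j$ is rooted at $i$. The coefficients stay bounded because a graph of bounded size has boundedly many decompositions. In particular, the coordinates of $y_i^t$ are rooted at $i$.

A monomial with $e$ distinct edges has expectation $O(m^{-e})$. This improves to $o(m^{-e})$ if some edge has multiplicity at least three. Among connected multigraphs of bounded size with $e$ distinct edges, $O(m^e)$ contain $i$. Only $O(m^{e-1})$ also contain a second prescribed vertex, or have a cycle in the underlying simple graph. We obtain four facts.

1. Rooted polynomials have bounded moments of every order.
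2. A rooted polynomial tends to zero in $L^2$ if each of its monomials has a cycle or an edge of multiplicity at least three.
3. If $\pi$ is rooted at $j\ne i$, then $\pi-\pi[i]\to0$ in $L^2$.
4. Polynomials rooted at distinct vertices have covariance $O(1/m)$.

For the last fact, only monomials sharing an edge can be correlated, and their union is connected and contains both roots.

We prove (a) by induction, the case $t=0$ being trivial. Assume it at time $t$, and let $\varphi_j$ be polynomials with bounded degrees and coefficients. Facts 1, 3 and 4 give

$$
\frac1m\sum_{j\in\tilde I_t}\Big[\varphi_j(y_j^t[i])-\mathbb E\varphi_j(g\tilde Q_t^{1/2})\Big]\to0\quad\text{in }L^2. \tag{19}
$$

Given $\tilde X[i]$, the vector $y_i^{t+1}$ is a sum of independent centered terms. By (7) and (19), its conditional covariance is $\tilde Q_{t+1}+o_{\mathbb P}(1)$, and the sum of the conditional third absolute moments is $o_{\mathbb P}(1)$. Lyapunov's theorem applies along any subsequence on which $\tilde Q_{t+1}$ converges. Fact 1 then gives convergence of the marginal moments, and Fact 4 shows that mixed moments factorize. This proves (a).

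Part (b) is exact for $t=0$. For $t\ge1$, we must evaluate

$$
\sum_j\tilde X_{ij}\big[\tilde f_{t,j}(y_j^t)-\tilde f_{t,j}(y_j^t[i])\big]. \tag{20}
$$

The increment of the argument is

$$
y_j^t-y_j^t[i]=\tilde X_{ij}\tilde f_{t-1,i}(y_i^{t-1}[j])+\sum_{k\ne i}\tilde X_{jk}\big[\tilde f_{t-1,k}(y_k^{t-1}[j])-\tilde f_{t-1,k}(y_k^{t-1}[j][i])\big].
$$

Every monomial in the last sum contains a path from $j$ to $i$ that avoids the edge $ij$. Expand (20) by Taylor's formula, which terminates. Terms involving that sum contain a cycle. Terms at least quadratic in the first part of the increment contain $\tilde X_{ij}^3$. By Fact 2, up to $o(1)$ in $L^2$, (20) equals

$$
\sum_j\tilde X_{ij}^2\,\tilde f_{t-1,i}(y_i^{t-1}[j])\,\partial\tilde f_{t,j}(y_j^t[i]).
$$

The suffix $[j]$ can be removed, since the difference again contains a cycle or a triple edge in every monomial. Finally, $\sum_j\tilde X_{ij}^2\,\partial\tilde f_{t,j}(y_j^t[i])-\tilde\Gamma_t\to0$ in $L^2$. Indeed, its variance given $\tilde X[i]$ vanishes in mean by (7), and its conditional mean vanishes by (19). Fact 1 and Hölder's inequality complete the proof. ∎

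We now pass to Lipschitz functions and unbounded weights $\xi_i$.

**Lemma 11.** *Let $X$ be the noise table of Section 5.2, or let $X$ and $\xi$ be as in Theorem 4(a) and put $h_i=1$. Let $f_t,Q_t,\bar\Gamma_t$ be as in (4), for finitely many $t$. On an enlarged probability space there are arrays $z^t$ that obey SE, with $z^0=0$, $\mathbb E|z_i^t|^4\le C$ and*

$$
z^{t+1}\approx Xf_t(z^t)-f_{t-1}(z^{t-1})\bar\Gamma_t . \tag{21}
$$

*Proof.* In the second case, (H1) holds with $\Xi=0$. Hypothesis (H2) follows from (7) by separating $X_{ij}^2$ from the other, independent, terms of $\rho_i$.

Fix $\delta\in(0,1)$. Call a deterministic quantity *small* if the $\limsup_n$ of its norm tends to zero as $\delta\to0$. In the Poisson case, take $E$ from Lemma 7. In the second case, take $E=\{i:\xi_i>1/\delta\}$. A token outside $E$ is *light* if $\xi_i\le1/\delta$, and *heavy* otherwise. Heavy tokens occur only in the Poisson case. Both $\frac1m\sum_E\xi_i^2$ and the fraction of tokens that are not light are small.

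*Step 1: splitting heavy tokens.* Discard $E$. Replace each heavy token by $n_i=\lceil\xi_i^2\rceil$ copies, and put $n_i=1$ for light tokens. There are $O(m)$ copies in total.

Assign each sample of the pair $(i,j)$ independently and uniformly to one of the $n_in_j$ pairs of copies. The new counts are independent Poisson variables with means $\lambda_{ij}/(n_in_j)$. Center them and divide by $\sqrt{m\mu_{ij}/(n_in_j)}$ to obtain $\tilde X$. By (10), $m\mu_{ij}/(n_in_j)\ge1/(4\varepsilon^2)$ and $|\theta_{ij}|\le\varepsilon$. So (9) shows that $\tilde X$ satisfies (7). In the second case, $\tilde X$ is simply the restriction of $X$ to light tokens.

Let $J$ map an array $x$ to the array equal to $x_i/\sqrt{n_i}$ on each copy of $i$. Then $\|J\|_{\rm op}\le1$, and $J^\top\tilde XJ$ is $X$ with the rows and columns in $E$ set to zero.

*Step 2: choosing polynomials.* On the copies of a heavy token, let $\tilde f_t$ be the bounded constant $f_{t,i}(0)/\sqrt{n_i}$. For a light token, choose a polynomial with

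$$
|\tilde f_{t,i}(x)-f_{t,i}(x)|\le\delta e^{|x|}\qquad\text{for all }x .
$$

Polynomials are dense, in this weighted supremum norm, among continuous functions that are $o(e^{|x|})$. This follows by duality, since a signed measure with an exponential moment and vanishing polynomial moments is zero. The $L$-Lipschitz functions with $|f(0)|\le L/\delta$ form a compact set in the same norm. Hence a finite list of polynomials, independent of $n$, suffices, and Lemma 10 applies.

Compare the two versions of (4). The copies of a heavy token together contribute as if $f_{t,i}$ were replaced by $f_{t,i}(0)$. This is a mean-square error of $O(1)$ for that token. Omitting a token in $E$ is a mean-square error of $O(\xi_i^2)$. Induction, Cauchy–Schwarz and continuity of the matrix square root show that $\tilde Q_t$ is bounded uniformly in $\delta$, and that $\tilde Q_t-Q_t$ is small. With Stein's identity, they also show that $\tilde Q_t^{1/2}\tilde\Gamma_t-Q_t^{1/2}\bar\Gamma_t$ is small. As $\bar\Gamma_t$ is bounded,

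$$
\tilde Q_t^{1/2}(\tilde\Gamma_t-\bar\Gamma_t)\quad\text{is small}. \tag{22}
$$

*Step 3: merging the copies.* Let $z_i^t=y_i^t$ for light tokens and $z_i^t=0$ otherwise. Put $v^t=J^\top\tilde f_t(y^t)$. Since $\tilde f_t$ is constant across the copies of a heavy token, $Jv^t=\tilde f_t(y^t)$.

Gaussian laws are determined by their moments. So Lemma 10(a) extends from polynomials to locally equicontinuous families of functions with a common polynomial bound, uniformly over each family. Hence $\frac1m\mathbb E\|v^t-f_t(z^t)\|^2$ is small. For large $n$, we also have $\mathbb E|z_i^t|^4\le C$ and $\mathbb E|v_i^t|^4\le C\xi_i^4$, with $C$ independent of $\delta$.

Next, $\frac1m\mathbb E\|z^{t+1}-Xv^t+v^{t-1}\bar\Gamma_t\|^2$ is small. To see this, apply $J^\top$ to Lemma 10(b) and make three changes.

- Replace $J^\top y^{t+1}$ by $z^{t+1}$. Only heavy rows change. By Lemma 10(a), each has $\mathbb E|(J^\top y^{t+1})_i|^2\le C+o(1)n_i$.
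- Restore the rows of $X$ in $E$. They are independent of $v^t$ on its support, so each contributes at most $C\,\mathbb E\|v^t\|^2/m\le C$.
- Replace $\tilde\Gamma_t$ by $\bar\Gamma_t$. This has small cost by (22), because $\frac1m\mathbb E(v^{t-1})^\top v^{t-1}=\tilde Q_t+o(1)$.

Finally, consider a test family normalized by $\phi_i(0)=0$ and $L=1$. Tokens that are not light contribute at most $\frac Cm\sum_{\text{not light}}\xi_i$ to (6), which is small. For light tokens, use Lemma 10(a), Chebyshev's inequality and the smallness of $\tilde Q_t-Q_t$. Thus the expected absolute error in (6) is small, uniformly over such families.

Now let $\delta=\delta_n\to0$ slowly enough that all these errors vanish and the fourth-moment bounds persist. Then $z^t$ obeys SE. The arrays $v^t$ and $f_t(z^t)$ are regular and satisfy $v^t\approx f_t(z^t)$. By (8), $Xv^t\approx Xf_t(z^t)$, which proves (21). ∎

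### 5.5 Proof of Theorem 1

The claim about $\hat r_i$ follows from Lemma 7, with $x=\xi$.

By (A4) and induction, the matrices in Algorithm 2 are bounded and $|b_{t,i}|\le C\xi_i$. Define

$$
f_{0,i}=\hat A_{0,i}-w_i\nu_0,\qquad f_{t,i}(z)=G_t(b_{t,i}+z,r_i,\bar F_t)-w_i\nu_t .
$$

Since $\sum_{I_t}w_i^2=m$, the matrices $Q_t$ of Algorithm 2 satisfy (4). So do the $\bar\Gamma_t$, by Stein's identity. Take $z^t$ from Lemma 11. By (6), in probability,

$$
\frac{w^\top z^t}m\to0,\qquad \frac{w^\top f_t(z^t)}m\to0,\qquad \frac{a^\top f_t(z^t)}m-M_t\to0 . \tag{23}
$$

Call an array *admissible* if, outside an event of arbitrarily small limiting probability, it is an array of a local scheme at a data-dependent $\psi$. By Lemma 9, admissible arrays are tame. They are closed under sums and under multiplication by $X$, $\Xi$ and $h^{-1/2}$. They are also closed under multiplication by scalars and $d\times d$ matrices that are bounded in probability, since these can be appended to $\psi$. Inner products of admissible arrays, divided by $m$, are such coefficients. As $w$ and $q=Hw$ are admissible, the class is closed under $\Pi$ and, by (13), under $m^{-1/2}\hat Y$.

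We prove by induction that

$$
\hat A_t\text{ is admissible},\qquad \hat A_t\approx f_t(z^t)+w\nu_t\ \text{ on }I_t,\qquad \Gamma_t-\bar\Gamma_t=o_{\mathbb P}(1). \tag{24}
$$

This holds at $t=0$. Assume it up to time $t$. By (8) and (6), $F_{t+1}-\bar F_{t+1}=o_{\mathbb P}(1)$.

We apply the factors in (13) one at a time. At each stage the left side is admissible and the right side is regular, so (8) is available. Since $|h_i^{-1/2}-1|\le\omega_i|h_i-1|$, (11) and (23) give

$$
\Pi h^{-1/2}\hat A_t\approx f_t(z^t).
$$

By (21), (11) and (23), on $I_{t+1}$,

$$
H\Pi h^{-1/2}\hat A_t\approx z^{t+1}+f_{t-1}(z^{t-1})\bar\Gamma_t+aM_t .
$$

By (23), applying $\Pi$ only replaces $a$ by $\bar a$. The term involving $q$ in (13) has operator norm $O_{\mathbb P}(\sqrt{m/N})=o_{\mathbb P}(1)$. The final factor $\sqrt\tau\,h^{-1/2}$ has no effect, by Lemma 7. Now subtract $\hat A_{t-1}\Gamma_t\approx(f_{t-1}(z^{t-1})+w\nu_{t-1})\bar\Gamma_t$. We obtain

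$$
P_{t+1}\approx\bar aM_t-w\nu_{t-1}\bar\Gamma_t+z^{t+1}=b_{t+1}+z^{t+1}. \tag{25}
$$

With probability tending to one, $\tau\in[1/2,2]$ and $|F_{t+1}-\bar F_{t+1}|\le\eta$. Project these two parameters onto those ranges. By (A4), the denoising step then satisfies (14), so $\hat A_{t+1}$ is admissible. Also, $|\hat A_{t+1,i}-f_{t+1,i}(z_i^{t+1})-w_i\nu_{t+1}|$ is at most

$$
L|P_{t+1,i}-b_{t+1,i}-z_i^{t+1}|+C\omega_i(\xi_i+|z_i^{t+1}|)\big(|h_i-1|+|\tau-1|+|F_{t+1}-\bar F_{t+1}|\big).
$$

By (25) and (11), the second assertion of (24) holds at $t+1$. Then (8) and (6) give (3) at $t+1$.

It remains to treat $\Gamma_{t+1}$. Let $D$ be an entry of $\partial G_{t+1}$. For small $\delta>0$, define

$$
D_i^+(x)=\sup\Big\{D(x',r,F)-\frac{2L}\delta|x-x'|:\ x'\in\mathbb R^d,\ \Big|\frac r{r_i}-1\Big|\le\delta,\ |F-\bar F_{t+1}|\le\delta\Big\}.
$$

These functions are uniformly bounded and Lipschitz, and $D_i^+(x)\le D(x,r_i,\bar F_{t+1})+\operatorname{osc}_{i,\delta}(x)$. They dominate $D(x,\hat r_i,F_{t+1})$ for all but $o_{\mathbb P}(m)$ tokens. Apply (3) to them, let $\delta\to0$, and repeat with $-D$. This gives $\Gamma_{t+1}-\bar\Gamma_{t+1}=o_{\mathbb P}(1)$ and closes the induction. ∎

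### 5.6 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Along a subsequence, at least $cm^2$ pairs have $m\mu_{ij}\le K$. Order each side by increasing $r_i$. One of these pairs has both positions at least $c'm$. Hence there are sets $U\subset I^u$ and $V\subset I^v$, of size at least $c'm$, with $m\mu_{ij}\le K$ on $U\times V$.

Let $\hat A_{0,j}=(\sigma_j,0,\dots,0)$ on $V$, with independent uniform signs $\sigma_j$, and let it vanish elsewhere. Let $U_0$ consist of the tokens in $U$ that never occur with a token of $V$. Each token of $U$ belongs to $U_0$ independently, with probability bounded below. So $|U_0|\ge c_1m$ with probability tending to one.

On $U_0\times V$, we have $\hat Y_{ij}^2\le Z_iZ_j/Z_{\rm tot}$. Average over the signs, and then use that the counts are multinomial given $Z_{\rm tot}$:

$$
\mathbb E\sum_{i\in U_0}|P_{1,i}|^2\le\frac1m\,\mathbb E\frac{(\sum_UZ_i)(\sum_VZ_j)}{Z_{\rm tot}\vee1}\le\frac1m\Big(1+C\sum_{U\times V}\mu_{ij}\Big)\le C .
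$$

For fixed $\eta>0$, let $\phi(x)=(1-|x_1|/\eta)_+$. It follows that $\frac1m\sum_{i\in I_1}\phi(P_{1,i})\ge c_1-o_{\mathbb P}(1)$.

On the other hand, $\mathbb E_\sigma|\nu_0|^2\le1/m$. So $(Q_1)_{11}\ge c'/2$ with probability tending to one, and then $\frac1m\sum_{i\in I_1}\mathbb E_g\phi(\mathcal P_{1,i})\le C\eta$. Choose $\eta$ with $C\eta<c_1/3$. The two averages then differ by at least $c_1/3$ with probability tending to one. By Fubini's theorem, the same holds for some deterministic sequence of signs. ∎

*Proof of Corollary 3.* On each side, the smallest and the median $p_i$ have the same order $p_*$. This order is $1/m$ for $\alpha<1$, $1/(m\log m)$ for $\alpha=1$, and $m^{-\alpha}$ for $\alpha>1$. In each case $mNp_*^2=N/N_*$.

We have $\zeta_i\le C(1+w_i)$, so (A1) holds. Also $\zeta_i\le C\sqrt{p_i/p_*}$, and hence

$$
\max_{\text{pairs}}\frac{\zeta_i\zeta_j}{\sqrt{m\mu_{ij}}}\le C\sqrt{N_*/N}.
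$$

If $N/N_*\to\infty$, then (A2) and (A3) hold and Theorem 1 applies. Otherwise, along a subsequence, $m\mu_{ij}$ is bounded on all pairs from the less frequent halves of the two sides. Then (1) fails and Theorem 2 applies. ∎

### 5.7 Proof of Theorem 4

(a) Take $h_i=1$. The iterates (5) belong to a local scheme, so $x^t$ and $f_t(x^t)$ are tame. Let $z^t$ be given by Lemma 11. If $x^l\approx z^l$ for $l\le t$, then (8) and (21) give $x^{t+1}\approx z^{t+1}$. By (8), the $x^t$ inherit (6) from the $z^t$. The argument is unchanged if $X$ in (5) is replaced by $X+\Xi$, with $\Xi$ deterministic and $\max|\Xi_{ij}|=o(1/m)$.

(b) Write $W_{ij}=\sqrt mX_{ij}$. Suppose that all moments of order below four are finite. A union bound gives $\mathbb P(\max|W_{ij}|>m^{1/2+\eta})\to0$ for each $\eta>0$, and hence for some sequence $\eta_n\downarrow0$. We may therefore truncate the $W_{ij}$ at $m^{1/2+\eta_n}$.

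Since $\mathbb E|W|^3<\infty$, the truncated entries $X_{ij}$ have mean $O(m^{-3/2})$ and variance $(1+o(1))/m$. For $\ell\ge3$, they satisfy

$$
m\mathbb E|X_{ij}|^\ell\le Cm^{-1/2+(\ell-3)\eta_n}\to0 .
$$

Apply (a) to the centered entries, with their means as $\Xi$.

Conversely, suppose that $\mathbb E|W|^q=\infty$ for some $q<4$, and take $q<q'<4$. Then $\mathbb P(|W|>x)\ge x^{-q'}$ for arbitrarily large $x$. Choose $\eta>0$ with $q'(1/2+\eta)<2$. Along a subsequence, $mn\,\mathbb P(|W|>n^{1/2+\eta})\to\infty$. So $\|X\|_{\rm op}\ge cn^\eta$ with probability tending to one.

Take $d=1$. Let $f_{0,j}=\sigma_j$ be independent uniform signs, and let $f_{t,i}$ be the identity for $t\ge1$. Then $x^t=\pi_t(X)\sigma$, where $\pi_t$ is monic of degree $t$ with bounded coefficients. A unit eigenvector $v$ of $X$ with eigenvalue $\|X\|_{\rm op}$ has squared norm $1/2$ on each side. By the Paley–Zygmund inequality, $|v\cdot\sigma|\ge1/2$ with conditional probability at least $1/12$.

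Fix $t>1/(2\eta)$. For some deterministic signs, $\|x^t\|\ge cn^{\eta t}$ with probability bounded below. Thus $\|x^t\|^2/m$ is not bounded in probability, which contradicts (6) for $\phi_i(x)=x^2$. ∎

## 6 Denoisers

We check (A4) for the two denoisers of [1], with any penalty weight $\gamma>0$. Both depend only on the symmetric part of $F$, so we take $F$ symmetric. We assume $\bar F_t\succeq cI_d$, which makes the minimizations that define them strongly convex.

### 6.1 Squared-norm regularizers

Here $G(x,r,F)=x(F+\gamma r^{-1}I_d)^{-1}$. Near $\bar F_t$, the inverse matrix is bounded and Lipschitz in $(\log r,F)$, uniformly in $\gamma$. This gives every part of (A4).

### 6.2 Sparsity-inducing regularizers

Here $G(x,r,F)$ minimizes $\frac12aFa^\top-x\cdot a+\kappa|a|_1$, with $\kappa=\gamma/\sqrt r$. Assume also that $Q_t\succeq cI_d$. Strong convexity gives $|G|\le C|x|$, and bounds the change in $G$ by $C(|x-x'|+|x'||F-F'|+|\kappa-\kappa'|)$. Since $G=0$ for $\kappa\ge|x|$, at fixed $x$ we may replace $\kappa$ by $\min\{\kappa,|x|\}$. This is $|x|$-Lipschitz in $\log r$, which proves the first two parts of (A4).

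The sign pattern of $G(\cdot,r_i,\bar F_t)$ is constant on the cells cut out by a bounded number of hyperplanes. On each cell, the Jacobian is the inverse of a principal submatrix of $\bar F_t$, padded with zeros. By the optimality conditions, perturbing $(x,r/r_i,F)$ by $\delta$ affects the sign pattern like moving $x$ by at most $C\delta(1+|x|)$. Hence $\operatorname{osc}_{i,\delta}(x)\le C\delta$ unless $x$ lies within that distance of one of the hyperplanes. Since $Q_t\succeq cI_d$ and $\sum_i|b_{t,i}|^2\le Cm$, the average probability of this event at $x=\mathcal P_{t,i}$ tends to zero with $\delta$, uniformly in $n$.

## 7 Conclusions

Biased low-rank AMP has an exact state evolution on Poisson counts, once the effect of estimating the biases is included. For Zipf frequencies, the range of sample sizes in which it holds is determined exactly. The same method shows that a bounded operator norm, and even a finite fourth moment, is unnecessary for AMP universality.

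Our limits hold in probability, whereas [1] states almost sure convergence for its Gaussian model. As in [1], the embedding dimension and the number of iterations are fixed, and the initialization does not depend on the counts. We have not shown that the lower bound (A2) is necessary for general frequency profiles. Spectral initialization and a growing number of iterations are not treated here.
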